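# Thin Margins and the Unraveling of Deep Supply Networks

Claude

*Autonomous unpublished manuscript*

*Firms source several essential inputs from randomly matched, failure-prone suppliers and choose how much redundancy to buy. I show that when margins are thin and spending is spread over several inputs, equilibrium lies strictly beyond the critical point at which disruptions reproduce one for one. Free entry forces this outcome at every productivity level if inputs are numerous enough, given bounds on costs and on suppliers per input. Such equilibria unravel under anticipated risk. In any acyclic product network with limited scarcity pricing, any atomless common shock drives expected reliability to zero as depth grows. For a shock with density at most 1/σ, depth of order log(1/σ) suffices. In a chain with N firms per tier and bounded price variation, idiosyncratic failures alone do the same at depth of order log N. Both orders are attained in chains that work at every depth in the riskless continuum model.* (*JEL* D21, D85, E32, L14)

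A maker of medical scanners buys magnets, detectors, and control boards built to its own specifications, and it ships nothing if any of them fails to arrive. It can keep backup suppliers. But backups must be paid for whether or not they are needed, and a rival with fewer of them has lower costs. Its suppliers face the same choice, as do theirs. How much redundancy survives competition, and is it enough to keep the network running?

Elliott, Golub, and Leduc (2022), henceforth EGL, provide the framework for this question. Deep, complex production has a *precipice*: a level of relationship strength below which output disappears. In a symmetric network where firms invest before learning their depth, EGL find that equilibrium sits on the precipice at intermediate productivity and is safe at high productivity. Their formal analysis has a continuum of firms and an unanticipated aggregate shock. It leaves open how often a network would actually fail when firms know their positions, foresee the risks, and compete through entry.

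This paper studies that question in EGL's production technology, with arbitrary acyclic product networks and without selecting among equilibria. The central statistic is a firm's *reproduction number*, the expected number of inputs for which it depends on a single delivering supplier. At EGL's precipice this number equals one. There are three main results.

First, competition does not stop at the precipice. If a firm can drop relationships, spreads its spending over several inputs, and keeps a small enough share of its gross profit after paying for them, its reproduction number is strictly greater than one (Theorem 1). For regular sourcing the margin threshold is exact. With dual sourcing it is 12.5 percent for two inputs and approaches about 21 percent for many. Free entry produces thin enough margins whenever inputs are sufficiently numerous, given bounds on costs and on suppliers per input. Productivity plays no role in this condition.

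Second, these *supercritical* equilibria unravel when a common shock to relationship strength is anticipated (Theorem 2). Each tier optimally leaves itself exposed in the worst states in which its suppliers still work. Production further downstream fails in those states, and later tiers then leave themselves exposed in the worst of the remaining ones. If the shock is atomless and scarcity pricing is limited, sufficiently deep products fail with probability close to one, however small the shock. For a shock uniform on $[0,\sigma]$, depth of order $\log(1/\sigma)$ is enough.

Third, no aggregate shock is needed. Consider a supercritical chain with $N$ firms per tier, imperfect links, and bounded price variation. Independent link failures drive its expected reliability below any given level at depth of order $\log N$ (Theorem 3).

These failures are caused by incentives. I exhibit free-entry chains whose reliability is near one at every depth in the riskless continuum model, and in which both logarithmic orders are attained. In those chains, slightly more multisourcing withstands small aggregate shocks at all depths and withstands idiosyncratic shocks to a depth exponential in $N$ (Proposition 3).

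Section I presents the model, and Sections II and III the results. Sections IV–VI discuss assumptions, earlier work, and policy. Proofs are in the Appendix.

## I. Model: The Supply Network

### A. *Products and Sourcing Plans*

There is a finite, acyclic network of products. A *basic* product needs no customized inputs. Every other product $i$ has a list $I(i)$ of between 2 and $m$ essential inputs. A product may appear in a list more than once, as when two different parts come from the same industry. Basic products have *depth* zero, and otherwise $d(i)=1+\min_{j\in I(i)}d(j)$. A *chain* has one product at each depth $d$, with $m$ inputs that all come from depth $d-1$.

Each product is made by a continuum of firms. A producer of a nonbasic product chooses a *plan* from a product-specific menu. A plan $p$ specifies, for each input $j$, a set $L_j$ of between 1 and $n$ supply relationships. Relationship $\ell$ has strength $x_\ell\in(0,1]$ and cost $c_\ell\ge0$. Write $C_{pj}=\sum_{\ell\in L_j}c_\ell$ and $C_p=\sum_jC_{pj}$. The firm also pays an overhead $\Phi_i\ge0$. Menus are otherwise arbitrary, though some results use the following condition.

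**Property A (free disposal):** Deleting relationships from a plan on the menu gives a plan on the menu, provided every input retains at least one.

### B. *Shocks and Reliability*

After plans are chosen, an aggregate shock $\delta\ge0$ is drawn from a commonly known distribution. Each relationship is matched to an independently drawn producer of the relevant input. It operates, independently, with probability $e^{-\delta}x_\ell$. It *delivers* if it operates and the supplier is functional. A firm is *functional* if every input is delivered at least once.

The *reliability* $r_i(\delta)$ is the fraction of producers of $i$ that are functional. For a basic product it is a constant in $(0,1]$. Put $u_j(\delta)=e^{-\delta}r_j(\delta)$. A firm using plan $p$ is functional with probability

$$P_p(\delta)=\prod_{j\in I(i)}A_{pj}\big(u_j(\delta)\big),\qquad A_{pj}(u)=1-\prod_{\ell\in L_j}(1-x_\ell u).$$

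The reliability $r_i$ is the average of $P_p$ over producers of $i$. All these functions of $\delta$ are positive, smooth, and nonincreasing.

### C. *Payoffs and Equilibrium*

A functional producer of $i$ earns a gross profit $\pi_i(\delta)>0$, which it takes as given. A nonfunctional one earns nothing. Expected gross profit is $G_p=\mathbb E[\pi_iP_p]$, assumed finite.

DEFINITION 1: *In an* **equilibrium**, *every plan in use maximizes $G_p-C_p$ over its menu and satisfies $G_p-C_p\ge\Phi_i$. There is* **free entry** *if this inequality binds.*

The results hold however gross profits are determined, subject where indicated to one restriction.

**Property B (limited scarcity pricing):** There are $K\ge1$ and $\alpha\in[0,1)$ such that, for every nonbasic $i$ and all $\delta'<\delta$,

$$\frac{\pi_i(\delta)}{\pi_i(\delta')}\le K\left(\frac{r_i(\delta')}{r_i(\delta)}\right)^{\alpha}.$$

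This covers a decreasing profit function $g(r_i)$ with $g(1)>0$, as in EGL. It also covers the isoelastic case $\pi_i=\kappa_i(M_ir_i)^{-\alpha}$, where $M_i$ is the mass of entrants, $\kappa_i$ is productivity, and $0<\alpha<1$.

In the isoelastic case, a free-entry equilibrium exists if menus are finite and overheads are positive. Working downstream one product at a time, choose masses $M_p\ge0$ to maximize

$$\frac{\kappa_i}{1-\alpha}\,\mathbb E\Big[\Big(\sum_pM_pP_p\Big)^{1-\alpha}\Big]-\sum_pM_p(\Phi_i+C_p).$$

This concave problem has a nonzero solution, and its first-order conditions are those of Definition 1 with free entry.

## II. Margins and the Reproduction of Disruptions

### A. *The Reproduction Number*

Let $a_{pj}(u)=uA_{pj}'(u)/A_{pj}(u)$ and $X_{pj}=\sum_{\ell\in L_j}x_\ell$.

LEMMA 1: *The elasticity $a_{pj}(u)$ is the probability that exactly one relationship in $L_j$ delivers, given that at least one does. It is nonincreasing in $u\in(0,1]$. Moreover,*

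$$X_{pj}u/n\le A_{pj}(u)\le X_{pj}u.\tag{1}$$

Thus $\lambda_p(\delta)=\sum_ja_{pj}(u_j(\delta))$ is the expected number of sole sources of a functional firm. It is also the percentage fall in the firm's reliability caused by a one percent fall in the reliability of all its suppliers. It is at most $m$ and is nondecreasing in $\delta$.

Let $Q_p$ be the distribution of the state weighted by gross profit, so that $\mathbb E_{Q_p}[Y]=\mathbb E[\pi_iP_pY]/G_p$.

DEFINITION 2: *The* **reproduction number** *of $p$ is $\bar\lambda_p=\mathbb E_{Q_p}[\lambda_p]$. For $\Lambda>1$, an equilibrium is* **$\Lambda$-supercritical** *if $\bar\lambda_p\ge\Lambda$ for every plan in use.*

### B. *Thin Margins Imply Supercriticality*

Two accounting quantities bound the reproduction number. The *margin* $s_p=1-C_p/G_p$ is the share of gross profit left after paying for relationships. The *concentration* $h_p=\sum_j(C_{pj}/C_p)^2$ is the Herfindahl index of spending across inputs, set to one if $C_p=0$. Call a plan *regular* if it has exactly $m$ equally reliable inputs and $n$ relationships for each, all of the same strength.

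THEOREM 1: *Let $p$ be used in an equilibrium, under any distribution of $\delta$.*

(*i*) *Under Property A,*

$$\bar\lambda_p\ge(1-s_p)+\frac{(1-s_p)^2(1-h_p)}{3n}.$$

*In particular, if $s_p\le1/(12n)$ and $h_p\le1/2$, then $\bar\lambda_p\ge1+1/(20n)$.*

(*ii*) *Under Property A, if $p$ is regular, then $\bar\lambda_p\ge mn\big[1-\big(1-\frac{1-s_p}{n}\big)^{1/m}\big]$. This bound exceeds one exactly when $s_p$ is below*

$$s^*(m,n)=1-n\left[1-\Big(1-\frac1{mn}\Big)^m\right].$$

(*iii*) *Let $\gamma>0$. Suppose that, for all $t<1$ close to 1, multiplying all strengths in $p$ by $t$ gives a plan on the menu costing at most $t^\gamma C_p$. Then $\bar\lambda_p\ge\gamma(1-s_p)$.*

Part (iii) applies to EGL's cost function $c(x-\underline x)$, for which $c(0)=c'(0)=0$ and $c'$ is convex. These conditions give $c(tx-\underline x)\le c(t(x-\underline x))\le t^2c(x-\underline x)$. With those costs, any margin below one half implies a reproduction number above one.

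Free entry turns part (i) into a condition on primitives.

COROLLARY 1: *Suppose Property A holds, overheads are at most $\bar\Phi$, and all relationship costs lie in $[\underline c,\bar c]$ with $\underline c>0$. If every nonbasic product has at least $(n/\underline c)\max\{2\bar c,12\bar\Phi\}$ inputs, then every free-entry equilibrium is $(1+\frac1{20n})$-supercritical.*

The threshold in part (ii) cannot be raised.

PROPOSITION 1: *Fix $m,n\ge2$ and $s\in(s^*(m,n),1)$. There are a menu satisfying Property A, an overhead, a basic reliability, and numbers $\sigma,\underline r>0$ with the following property. If $\delta\le\sigma$ almost surely, then in every free-entry equilibrium of a chain of any length, all plans are regular with margin $s$, and $r_d(\delta)\ge\underline r$ for all $d$ and all $\delta\le\sigma$.*

### C. *Why Competition Overshoots*

A firm keeps a relationship only if its cost is covered by the profit earned when it is the sole source. Summing over relationships gives $\bar\lambda_p\ge1-s_p$. With a zero margin, this already places the firm at or beyond the critical point.

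The strict excess comes from complementarity. Suppose the firm drops one supplier of each input at the same time. The savings add up, but the losses overlap, because missing two inputs is no worse than missing one. For the joint cut to be unprofitable, the individual losses must sum to strictly more than the savings. When the margin is smaller than this overlap, $\bar\lambda_p>1$.

## III. Equilibrium Supply Networks and Their Unraveling

### A. *Unanticipated Shocks*

PROPOSITION 2: *Consider a $\Lambda$-supercritical equilibrium in which firms expect $\delta=0$. After a surprise shock $\delta$, every nonbasic product has reliability at most $\exp(-\Lambda^{d(i)}\delta)$.*

A supercritical network can still work well without shocks, as Section IIID shows. A firm with predictably weak suppliers contracts with more of them, which offsets predictable deterioration along the chain. Nothing offsets a shock that arrives after plans are fixed.

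### B. *Anticipated Shocks*

One might expect firms that foresee such amplification to protect themselves against it. The main result shows that, as long as the equilibrium is supercritical, they do not.

THEOREM 2: *Fix $m$, $n$, $\Lambda>1$, $K$, $\alpha$, and $\epsilon>0$. Consider any product network and any $\Lambda$-supercritical equilibrium satisfying Property B.*

(*i*) *If the distribution of $\delta$ is atomless, there is a $\bar d$, depending only on that distribution and the fixed constants, such that $\mathbb E[r_i]\le\epsilon$ whenever $d(i)\ge\bar d$.*

(*ii*) *If $\delta$ has a density bounded by $1/\sigma$, where $\sigma\le1/2$, one can take $\bar d=C\log(1/\sigma)$, with $C$ depending only on the fixed constants.*

Under the conditions of Corollary 1 and isoelastic pricing, this applies to every free-entry equilibrium, with the same $\bar d$ at all productivity levels.

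*How Unraveling Works.*—Since $\lambda_p$ is bounded and averages at least $\Lambda$, it is bounded away from one, from above, on states carrying a fixed share of the firm's profit. These are the worst states for every firm. Amplification therefore compounds there, and production in those states is extinguished within order $\log(1/\sigma)$ tiers.

Firms beyond that point earn almost nothing in the extinguished states. Their reproduction numbers are still at least $\Lambda$, so they must amplify shocks in a fixed share of the states that remain. Repeating the argument shrinks the probability of successful production geometrically.

### C. *Finitely Many Firms and No Aggregate Shock*

A *finite chain* has $N$ firms in each tier and $\delta=0$. Tier-0 firms are always functional. After plans are chosen, each relationship is matched to an independent uniform draw from the previous tier. Let $R_d$ be the random fraction of functional firms in tier $d$. A functional firm in that tier earns $\pi_d(R_{d-1})>0$.

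Given $R_{d-1}$, tier-$d$ firms are independently functional with probabilities $\prod_jA_{pj}(R_{d-1})$. Definitions 1 and 2, Theorem 1, and Corollary 1 carry over with $R_{d-1}$ as the state.

THEOREM 3: *Fix $m$, $n$, $\Lambda>1$, $K$, $\bar x<1$, and $\epsilon>0$. There are $C$ and $N_0$ with the following property. Consider a finite chain with $N\ge N_0$ in which strengths are at most $\bar x$ and each $\pi_d$ varies across states by a factor of at most $K$. In every $\Lambda$-supercritical equilibrium,*

$$\mathbb E[R_d]\le\epsilon\quad\text{for all }d\ge C\log N.$$

Here sampling noise of order $N^{-1/2}$ takes the place of the aggregate shock. All firms in a tier have the same expected number of customers, so the result does not rely on large or central firms.

### D. *Tightness and the Cost of Prevention*

In a *benchmark chain*, basic reliability is one and overhead is $\Phi$. For each input, a firm chooses any number from 1 to $n$ of relationships with strength $x$ and cost $c$. Gross profit does not vary with the state and is competed down to the free-entry level $\pi_d=\min_p(\Phi+C_p)/\mathbb E[P_p]$. Equilibria exist tier by tier, with a continuum of firms or with $N$ firms.

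PROPOSITION 3: *Fix $x\in(0,1)$, $c>0$, $\Phi\ge0$, and $\epsilon\in(0,1)$. For every large enough $m$ there is an $n$ such that every equilibrium of the benchmark chain is $(1+\frac1{20n})$-supercritical and the following statements hold.*

(*i*) *With a continuum of firms and $\delta=0$, reliability is at least $1-\epsilon$ at every depth.*

(*ii*) *Let $\nu=\mathbb E[\delta]$ in the continuum chain and $\nu=N^{-1/2}$ in the finite chain. Expected reliability is at least $1-\epsilon$ at all depths $d\le\log(1/\nu)/\log(mn)-4$.*

(*iii*) *Requiring $n$ relationships per input raises each firm's cost by a factor of at most $1+\epsilon$ relative to (i). Under this requirement there is a $\zeta>0$ such that $r_d(\delta)\ge1-\epsilon$ for all $d$ and all $\delta\le\zeta$, and $\mathbb E[R_d]\ge1-\epsilon$ for all $d\le(\epsilon/2)e^{\zeta N}$.*

In these chains, the depth that the market sustains is of exact order $\log(1/\sigma)$ under a shock uniform on $[0,\sigma]$, and of exact order $\log N$ with $N$ firms per tier. At nearly the same cost per firm, the technology allows unlimited depth in the first case and exponential depth in the second.

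## IV. Discussion of the Model

*Differences from EGL.*—Firms here know which product they make, so plans can vary with depth. With one plan at all depths, reliability settles at a fixed point whose slope is at most one, and that slope is $\lambda_p$. Adjustment of plans across tiers is what lets a supercritical network remain productive. Corollary 1 also bounds overhead, whereas entry costs in EGL's extension rise with the number of entrants.

*The Essential Friction.*—Customers cannot select or pay a supplier according to its plan. Payments contingent on successful production are allowed, since they are part of $\pi_i$. The results do not cover markets in which upstream redundancy is verified and priced.

*Shallow Inputs.*—Depth is measured along the shortest upstream path. One may instead designate a nonempty subset of each product's inputs and define depth, $\lambda_p$, $s_p$, and $h_p$ using only those. Theorem 1(i) and Theorem 2 then hold with the same proofs. Spending on the other inputs counts toward the margin.

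*Limits.*—Theorem 2 uses a single common shock, and Theorem 3 is proved only for chains. The constants are not optimized and may be large. Whether actual margins are thin in the sense used here is an empirical question.

## V. Related Literature

The production technology, the precipice, and the reliability externality are due to EGL, who build on Kremer (1993) and Levine (2012). EGL argue informally that entry can stop at the precipice, and that a shock anticipated with small probability leaves equilibrium there. Dasaratha (2023) obtains equilibrium criticality in a model of innovation. The results here concern equilibria strictly beyond the critical point, and collapse with probability close to one.

Bak et al. (1993), Moran and Bouchaud (2019), and Bouchaud (2026) develop the view that economies organize themselves near instability. Martin et al. (2026) argue that competitive pressure on inventories has this effect, without modeling the costs behind that pressure. Theorems 1 and 3 establish a related mechanism with optimizing firms. It differs from those of Gabaix (2011) and Acemoglu et al. (2012), which rely on large or central units.

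Bimpikis, Candogan, and Ehsani (2019), Grossman, Helpman, and Sabal (2024), and Capponi, Du, and Stiglitz (2024) study equilibrium and efficiency under anticipated disruptions. Castro-Vincenzi et al. (2026) show that sourcing shares equal expected output elasticities. That is the smooth counterpart of the elementary bound $\bar\lambda_p\ge1-s_p$, and Theorem 1(iii) is a first-order condition of the same kind. I am not aware of earlier versions of the margin threshold or of the two unraveling theorems.

The idea that rents support careful behavior appears in Klein and Leffler (1981) and Keeley (1990). Brunnermeier and Sannikov (2014) show that endogenous risk can persist as exogenous risk vanishes. The link between derivatives of reliability and pivotal components is classical (Russo 1981). Makur, Mossel, and Polyanskiy (2020) study noise in layered random networks with exogenous gates.

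## VI. Concluding Discussion

Under the conditions of Corollary 1 and Property B, neither higher productivity nor a proportional output subsidy prevents unraveling. Entry absorbs the gain, and margins stay thin.

A penalty for failing to deliver works differently. For the choice of plan, it is equivalent to raising gross profit and overhead by the same amount. In the continuum benchmark chain, the plan with $n$ relationships per input is strictly more reliable than every other, uniformly over supplier reliabilities near one. Under small bounded shocks, a large enough penalty therefore implements the outcome in Proposition 3(iii). This requires firms to have something to forfeit when they fail, such as a posted bond.

## Appendix: Proofs

### A. *Proofs for Section II*

PROOF OF LEMMA 1: Drop the subscripts $p,j$ and put $y_\ell=x_\ell u$. Then $uA'(u)=\sum_\ell y_\ell\prod_{\ell'\ne\ell}(1-y_{\ell'})$, which is the probability of exactly one delivery. Also $\max_\ell y_\ell\le A\le\sum_\ell y_\ell$, which gives (1).

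For $u<1$, put $w_\ell=y_\ell/(1-y_\ell)$. Then

$$\frac1a=\frac{\prod_\ell(1+w_\ell)-1}{\sum_\ell w_\ell}.$$

The derivative of this expression in $w_\ell$ has the sign of $1-W(1-S)$, where $S=\sum_{\ell'\ne\ell}w_{\ell'}$ and $W=\prod_{\ell'\ne\ell}(1+w_{\ell'})$. This is nonnegative because $W\le e^S$ and $1-S\le e^{-S}$. Each $w_\ell$ increases with $u$, so $a$ is nonincreasing. Continuity covers $u=1$. ∎

PROOF OF THEOREM 1: Write $b_j=C_{pj}/G_p$, $b=\sum_jb_j=1-s_p\le1$, and $\bar a_j=\mathbb E_{Q_p}[a_{pj}]$.

Fix a set $J$ of inputs and consider a random deviation. Independently for each $j\in J$, delete at most one relationship, with each member of $L_j$ being the deleted one with probability $1/n$. No realization is profitable. If every input retains a relationship, this follows from Property A and optimality. Otherwise gross profit is zero, whereas $G_p-C_p\ge0$.

The expected saving is $G_p\sum_{j\in J}b_j/n$. By Lemma 1, the probability that input $j\in J$ is delivered becomes $A_{pj}(1-a_{pj}/n)$. Hence

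$$1-\mathbb E_{Q_p}\prod_{j\in J}\Big(1-\frac{a_{pj}}n\Big)\ge\frac1n\sum_{j\in J}b_j.$$

Taking $J=\{j\}$ gives $\bar a_j\ge b_j$. Now take $J=I(i)$. The factors are nonnegative and monotone in the same direction in a real-valued state. By Chebyshev's association inequality, the expectation of their product is at least the product of their expectations. Therefore

$$\prod_j(1-\bar a_j/n)\le1-b/n.\tag{2}$$

(i) The function $\Delta(y)=\sum_jy_j-1+\prod_j(1-y_j)$ is nondecreasing in each coordinate on the unit cube. By (2),

$$\bar\lambda_p/n\ge b/n+\Delta\big((\bar a_j/n)_j\big)\ge b/n+\Delta\big((b_j/n)_j\big).$$

Let $S_k$ be the $k$th elementary symmetric polynomial in the numbers $b_j/n$. Bonferroni's inequality bounds the last term below by $S_2-S_3$. Since $3S_3\le S_1S_2$ and $S_1\le1$, this is at least $\frac23S_2=b^2(1-h_p)/(3n^2)$. The numerical claim follows from $\frac16(\frac{11}{12})^2-\frac1{12}>\frac1{20}$.

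(ii) For a regular plan, $\bar a_j=\bar\lambda_p/m$ for every $j$. Substitute this in (2) and rearrange.

(iii) Let $G(t)$ be the expected gross profit of the scaled plan. Optimality gives $G_p-G(t)\ge(1-t^\gamma)C_p$. Divide by $1-t$ and let $t\uparrow1$. The scaled plan succeeds with probability at least $t^mP_p$, so dominated convergence applies and yields $G_p\bar\lambda_p\ge\gamma C_p$. ∎

PROOF OF COROLLARY 1: Under free entry, $s_p=\Phi_i/(\Phi_i+C_p)\le\bar\Phi/(|I(i)|\underline c)\le1/(12n)$. Also $h_p\le\max_jC_{pj}/C_p\le n\bar c/(|I(i)|\underline c)\le1/2$. Apply Theorem 1(i). ∎

PROOF OF PROPOSITION 1: Let firms choose $k_j\in\{1,\dots,n\}$ relationships for input $j$. Each costs 1 and has a strength $x$ chosen below. Set $\Phi=mns/(1-s)$, so that the *full plan* $(n,\dots,n)$ has margin $s$ under free entry.

If each relationship delivers with probability $v$, the full plan succeeds with probability $F(v)=(1-(1-v)^n)^m$. The elasticity of $F$ is $mn/\sum_{k=0}^{n-1}(1-v)^{-k}$. This decreases strictly from $m$ to 0, and so equals one at a unique $v_c\in(0,1)$.

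I claim that at $v_c$ the full plan uniquely maximizes success probability divided by total cost. Put $\chi=-\log(1-v_c)$ and

$$\Psi(k)=m\log(1-e^{-\chi k})-\log(\Phi+mk).$$

The sign of $\Psi'(k)$ is that of $\chi(\Phi+mk)-(e^{\chi k}-1)$, which is concave in $k$ and positive at zero. So $\Psi$ first increases and then decreases. Moving from $n$ to $n-1$ relationships per input multiplies success probability by $(1-1/(mn))^m$ and cost by $1-(1-s)/n$. Since $s>s^*$, we have $\Psi(n)>\Psi(n-1)$. Hence $\Psi(n)>\Psi(k)$ for $k=1,\dots,n-1$.

Now let $\phi$ be the piecewise linear interpolation of $\log(1-e^{-\chi k})$ between integers. It is concave, so a plan whose $k_j$ have mean $\bar k$ has log objective at most $m\phi(\bar k)-\log(\Phi+m\bar k)$. This bound is convex between consecutive integers and equals $\Psi$ at integers. It is therefore below $\Psi(n)$ whenever $\bar k<n$, which proves the claim.

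Choose $v>v_c$ so close to $v_c$ that the claim holds on a neighborhood $V$ of $v$. Set basic reliability to $r_0=F(v)$ and put $x=v/r_0$. We have $x<1$ because $F(v)/v$ decreases to 1 on $[v_c,1]$. The increasing map $r\mapsto F(xr)$ fixes $r_0$ with slope below one. So for small $\xi>0$ and then small $\sigma>0$, the map $r\mapsto F(xe^{-\delta}r)$ sends $[r_0-\xi,r_0]$ into itself for all $\delta\le\sigma$, with $xe^{-\delta}r\in V$ throughout.

Under free entry, plans in use maximize $G_p/(\Phi+C_p)$. By induction on depth, the full plan is the unique maximizer state by state, and $r_d(\delta)\in[r_0-\xi,r_0]$. ∎

### B. *Proofs for Aggregate Shocks*

Throughout this subsection and the next, put

$$\mu=\frac{1+\Lambda}2,\qquad q=\frac{\Lambda-1}{2m},\qquad B=\frac{Kn^m}q.$$

In a $\Lambda$-supercritical equilibrium, every plan in use satisfies $\Lambda\le\mu+mQ_p(\lambda_p\ge\mu)$. Thus

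$$Q_p(\lambda_p\ge\mu)\ge q.\tag{3}$$

LEMMA 2: *Suppose $\lambda_p(z)\ge\lambda>0$ for every plan used at a depth greater than $D$. Then for $k\ge1$, every plan used at depth at least $D+k$ satisfies*

$$P_p(\delta)\le P_p(z)\,e^{-\lambda^k(\delta-z)}\quad\text{for all }\delta\ge z.$$

PROOF: Let $\mathcal E_p=-(\log P_p)'$ and $\mathcal E_j=-(\log r_j)'\ge0$. Differentiation gives $\mathcal E_p=\sum_ja_{pj}(1+\mathcal E_j)$. For a nonbasic product $j$, $\mathcal E_j$ is a weighted average of the $\mathcal E_p$ of its producers. On $[z,\infty)$, Lemma 1 gives $\lambda_p\ge\lambda$ at depths above $D$, so $\mathcal E_p\ge\lambda$ at those depths. Every input of a product of depth at least $D+k+1$ has depth at least $D+k$. Induction therefore gives $\mathcal E_p\ge\lambda^k$ at depths at least $D+k$. Integrate from $z$ to $\delta$. ∎

PROOF OF PROPOSITION 2: Here $\bar\lambda_p=\lambda_p(0)$. Apply Lemma 2 with $D=z=0$ and $\lambda=\Lambda$. ∎

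PROOF OF THEOREM 2: Let $H$ be the continuous distribution function of $\delta$, and define

$$\omega_k=\sup_z\mathbb E\big[e^{-(1-\alpha)\mu^k(\delta-z)};\ \delta>z\big].$$

*Step 1: A firm earns little in states where it rarely works.* Let $p$ be a plan for product $i$, let $\delta'<\delta$, and put $U=\prod_{j\in I(i)}u_j(\delta')/u_j(\delta)$. All elasticities $a_{pj}$ are at most one, so $r_i(\delta')/r_i(\delta)\le U$. By (1), $U\le n^mP_p(\delta')/P_p(\delta)$. Writing $w=\pi_iP_p$, Property B gives

$$w(\delta)\le Kn^m\,w(\delta')\big(P_p(\delta)/P_p(\delta')\big)^{1-\alpha}.\tag{4}$$

*Step 2: The set of states without amplification shrinks.* For a plan in use, let $\delta_p$ be the least $\delta\ge0$ with $\lambda_p(\delta)\ge\mu$. It exists by (3) and continuity. Let $z_D$ be the supremum of $\delta_p$ over plans used at depths greater than $D$, and put $\tau_D=H(z_D)$. For $k\ge1$, set

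$$\varphi(\delta)=\exp\big(-\mu^k(\delta-z_D)^+\big).$$

If $z_D=\infty$, read $\tau_D=1$ and $\varphi=1$.

Let $p$ be used at a depth greater than $D+k$. Then $\delta_p\le z_D$. For $\delta'<\delta_p\le\delta$, monotonicity and Lemma 2 give $P_p(\delta)/P_p(\delta')\le\varphi(\delta)$. Substitute this in (4) and integrate over both states:

$$H(\delta_p)\,\mathbb E[w;\delta\ge\delta_p]\le Kn^m\,\mathbb E[w;\delta<\delta_p]\;\mathbb E[\varphi^{1-\alpha};\delta\ge\delta_p].$$

By (3), the expectation on the left is at least $qG_p$. The first expectation on the right is at most $G_p$, and the second is at most $\tau_D-H(\delta_p)+\omega_k$. Hence $H(\delta_p)\le B(\tau_D-H(\delta_p)+\omega_k)$. Taking the supremum over $p$ gives

$$\tau_{D+k}\le\frac B{1+B}(\tau_D+\omega_k).$$

*Step 3: Iteration.* Suppose $d(i)\ge(t+1)k$. Iterating Step 2 from $\tau_0\le1$ gives $\tau_{tk}\le(B/(1+B))^t+B\omega_k$. Lemma 2 with $D=tk$ gives $r_i\le\varphi$, so $\mathbb E[r_i]\le\tau_{tk}+\omega_k$. Therefore

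$$\mathbb E[r_i]\le\Big(\frac B{1+B}\Big)^t+(1+B)\,\omega_k.$$

Choose $t$ so that the first term is at most $\epsilon/2$. For every $\xi>0$,

$$\omega_k\le\sup_z\,[H(z+\xi)-H(z)]+e^{-(1-\alpha)\mu^k\xi}.$$

Since $H$ is uniformly continuous, $\omega_k\to0$, which proves (i). Under the density bound, $\omega_k\le1/((1-\alpha)\sigma\mu^k)$. A value of $k$ of order $\log(1/\sigma)$ then makes the second term at most $\epsilon/2$, which proves (ii). ∎

### C. *Proof of Theorem 3*

We may assume $\epsilon<1$. It suffices to prove the bound $n^2\epsilon$. All constants below depend only on the fixed parameters, and $N$ is taken large in terms of them.

For a firm $v$, write $P_v(r)$ and $\lambda_v(r)$ as functions of the previous tier's functional fraction. Let $f_d$ be the average of $P_v$ over tier $d$, extended by zero to negative arguments. Then $(R_d)$ is a Markov chain and $f_d$ is nondecreasing. Given $R_{d-1}=r$, the variable $R_d$ has mean $f_d(r)$ and variance at most $\min\{f_d(r),1/4\}/N$. Since $m\ge2$, (1) gives $f_d(r)\le n^2r^2$. Put

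$$\beta=\frac{\epsilon^m}{8B},\qquad\eta=\min\Big\{\frac1{2n^2},4\beta\Big\},\qquad\Gamma_d=\Pr(R_d\le\eta).$$

*Step 1: An amplifying region carries positive probability.* For each firm $v$ in tier $d+1$, take the largest $r\in(0,1]$ with $\lambda_v(r)\ge\mu$, which exists by (3). Let $\theta_d$ be the minimum of these numbers. By Lemma 1,

$$f_{d+1}(r')\le f_{d+1}(r)\,(r'/r)^\mu\quad\text{for }0<r'\le r\le\theta_d.\tag{5}$$

For a firm attaining the minimum, (3) and the bound on $\pi_{d+1}$ give $\mathbb E[P_v(R_d);R_d\le\theta_d]\ge(q/K)\mathbb E[P_v(R_d)]$. By (1), $P_v(r)/r^m$ varies by a factor of at most $n^m$. Hence $\mathbb E[R_d^m;R_d\le\theta_d]\ge\mathbb E[R_d^m]/B$. Using Jensen's inequality and $\eta^m\le4\beta$,

$$\mathbb E[R_d]\ge\epsilon\quad\Longrightarrow\quad\Pr(\eta<R_d\le\theta_d)\ge4\beta.\tag{6}$$

*Step 2: Recovery is unlikely.* From a state $r\le\eta$, the next state has mean at most $r/2$. By Chebyshev's inequality it exceeds $\eta$ with probability at most $2r/(\eta^2N)$. After $k$ steps, the expectation of the state on the event of no exit so far is at most $2^{-k}\eta$. Summing over $k$, the probability of ever leaving $[0,\eta]$ is at most $4/(\eta N)$.

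*Step 3: A path that stays in the amplifying region.* Let $T=1+\lceil\log N/\log\mu\rceil$. In this step and the next, suppose that $\mathbb E[R_d]\ge\epsilon$ for $D\le d\le D+T$. By (6) and Step 2,

$$\Pr(R_d\le\theta_d)\ge\Gamma_D+3\beta\quad\text{for }D\le d<D+T.\tag{7}$$

Let $y_0$ be the least number with $\Pr(R_D\le y_0)\ge\Gamma_D+\beta$. Then $\Pr(\eta<R_D\le y_0)\ge\beta$ and $\Pr(R_D<y_0)\le\Gamma_D+\beta$. Define

$$\xi_k=k/\sqrt{\beta N},\qquad y_k=f_{D+k}(y_{k-1})-\xi_k.$$

Call step $k$ *typical* if $|R_{D+k}-f_{D+k}(R_{D+k-1})|\le\xi_k$. Given any history, step $k$ is atypical with probability at most $\beta/(4k^2)$. These bounds sum to less than $\beta/2$.

If $R_D\ge y_0$ and the first $k$ steps are typical, then $R_{D+k}\ge y_k$. So $\Pr(R_{D+k}<y_k)<\Gamma_D+2\beta$. Comparison with (7) shows that

$$y_k\le\theta_{D+k}\quad\text{for }0\le k<T.\tag{8}$$

*Step 4: Falling slightly below that path leads to collapse.* Define

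$$Z=1+\frac4{\eta\sqrt\beta}\sum_{k\ge2}k\mu^{1-k},\qquad z_1=y_1-\frac Z{\sqrt N},\qquad z_k=f_{D+k}(z_{k-1})+\xi_k\quad(k\ge2).$$

I claim that $z_k\le\eta$ for some $k\le T$. Suppose not, and let $g_k=\log(y_k/z_k)$. Then $g_1\ge Z/\sqrt N$, since $y_1\le1$. For large $N$ we have $\xi_T\le\eta/4$.

Suppose $g_{k-1}\ge0$. Then $f_{D+k}(z_{k-1})=z_k-\xi_k\ge\eta/2$ and $y_k\ge z_k-2\xi_k\ge\eta/2$. So each of the two adjustments by $\xi_k$ changes a logarithm by at most $2\xi_k/\eta$. By (5) and (8),

$$g_k\ge\mu g_{k-1}-4\xi_k/\eta.$$

The choice of $Z$ gives $g_k\ge\mu^{k-1}/\sqrt N$ by induction. Thus $g_T\ge\sqrt N$. For large $N$ this contradicts $g_T\le\log(1/\eta)$, which proves the claim.

Now condition on any value of $R_D$ in $(\eta,y_0]$. There are two cases.

If $f_{D+1}(y_0)<\eta/2$, then $R_{D+1}\le\eta$ with probability at least $1/2$, by Markov's inequality.

Otherwise, $NR_{D+1}$ is stochastically dominated by a sum of independent Bernoulli variables with parameters $P_v(y_0)$. This sum has mean $Nf_{D+1}(y_0)$. Its variance is at least $(1-\bar x)^n\eta N/2$, because $1-P_v\ge(1-\bar x)^n$. The number $Nz_1$ lies $(Z+\beta^{-1/2})\sqrt N$ below the mean, which is a bounded number of standard deviations. By the Berry–Esseen theorem, $R_{D+1}\le z_1$ with probability at least a constant $c_1\in(0,1)$. Given this event, steps $2,\dots,T$ are all typical with probability at least $1/2$. Then $R_{D+k}\le z_k$ for all $1\le k\le T$, and by the claim the chain enters $[0,\eta]$.

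In both cases the chain enters $[0,\eta]$ by tier $D+T$ with conditional probability at least $c_1/2$. By Step 2, for large $N$,

$$\Gamma_{D+T}\ge\Gamma_D+\frac{c_1\beta}2-\frac4{\eta N}\ge\Gamma_D+\frac{c_1\beta}4.$$

*Step 5: Conclusion.* This increase can occur in at most $4/(c_1\beta)$ consecutive blocks of $T$ tiers. So, for a suitable $C$, any chain with at least $C\log N$ tiers has $\mathbb E[R_{d_0}]<\epsilon$ at some $d_0\le C\log N$.

The function $\psi(r)=\min\{n^2r,1\}$ is concave and satisfies $\psi(f_d(r))\le\psi(r)$. By Jensen's inequality, $\mathbb E[\psi(R_d)]$ is nonincreasing in $d$. For $d\ge d_0$, it follows that $\mathbb E[R_d]\le\mathbb E[\psi(R_{d_0})]\le n^2\epsilon$. ∎

### D. *Proof of Proposition 3*

Put $\chi=-\log(1-x)$ and $n=\lceil(1+\epsilon/2)(\log m)/\chi\rceil$. Corollary 1 applies for large $m$. A plan $k=(k_1,\dots,k_m)$ with mean $\bar k$ has total cost $\Phi+cm\bar k$ and success probability

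$$P_k(u)=\prod_j\big(1-(1-xu)^{k_j}\big),$$

which is $mn$-Lipschitz in $u$. Fix $u_0\in(1-\epsilon/2,1)$ with $-(1+\epsilon/2)\log(1-xu_0)>\chi$. Then $m(1-xu_0)^n\to0$, so the full plan succeeds with probability $1-o(1)$ on $[u_0,1]$. Here and below, $o(1)$ refers to $m\to\infty$ and is uniform in everything except the fixed parameters.

*Step 1: Optimal plans under little risk.* Suppose a firm faces a random argument $U\in[0,1]$ with $\mathbb E|U-u|\le m^{-3}$ for some $u\in[u_0,1]$. Then $|\mathbb E[P_k(U)]-P_k(u)|\le n/m^2$ for every plan. Let $k$ maximize $\mathbb E[P_k(U)]/(\Phi+cm\bar k)$.

The full plan costs at most $n$ times as much as $k$, so $P_k(u)\ge1/(2n)$ for large $m$. By convexity,

$$m(1-x)^{\bar k}\le\sum_j(1-xu)^{k_j}\le-\log P_k(u)\le\log(2n).$$

Thus $\bar k\ge(1-o(1))(\log m)/\chi$.

Let $t=\lceil\sqrt{\log m}\rceil$ and $k_j'=\min\{n,k_j+t\}$. Plan $k'$ costs at most $1+t/\bar k=1+o(1)$ times as much as $k$. By a union bound,

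$$1-P_{k'}(u)\le m(1-xu_0)^n+(1-xu_0)^t\log(2n)=o(1).$$

Optimality of $k$ now gives $P_k(u)\ge1-o(1)$. Take $m$ so large that $P_k(u)\ge u_1:=(1+u_0)/2$, that $n/\bar k\le1+\epsilon$, and that $m^{-3}\le u_1-u_0$. The full plan then also succeeds with probability at least $u_1$ on $[u_0,1]$.

*Step 2: Parts (i) and (ii).* Let $f_d$ be the average of $P_k$ over tier $d$. Define $\rho_0=1$ and $\rho_d=f_d(\rho_{d-1})$. Let $U_d=e^{-\delta}r_d(\delta)$ in the continuum chain and $U_d=R_d$ in the finite chain. In both cases, $\mathbb E|U_0-1|\le\nu$ and $\mathbb E|U_d-f_d(U_{d-1})|\le\nu$. The Lipschitz bound gives

$$\mathbb E|U_d-\rho_d|\le2\nu(mn)^d.$$

This is at most $m^{-3}$ in the range stated in (ii), and at every depth if $\nu=0$. In that range, Step 1 and induction give $\rho_d\ge u_1$. Expected reliability is therefore at least $\mathbb E[U_d]\ge u_0\ge1-\epsilon$.

*Step 3: Part (iii).* The cost ratio is at most $n/\bar k\le1+\epsilon$. Let $\zeta=\min\{\log(u_1/u_0),\,2(u_1-u_0)^2\}$, and let all firms use the full plan.

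If $\delta\le\zeta$ and $r_{d-1}(\delta)\ge u_1$, then $U_{d-1}\ge u_0$, so $r_d(\delta)\ge u_1$. This proves the continuum claim by induction.

In the finite chain, Hoeffding's inequality gives $\Pr(R_d<u_0\mid R_{d-1})\le e^{-\zeta N}$ whenever $R_{d-1}\ge u_0$. Hence $\mathbb E[R_d]\ge u_0-de^{-\zeta N}$, which is at least $1-\epsilon$ for $d\le(\epsilon/2)e^{\zeta N}$. ∎

## References

Acemoglu, D., V. M. Carvalho, A. Ozdaglar, and A. Tahbaz-Salehi. 2012. "The Network Origins of Aggregate Fluctuations." *Econometrica* 80.

Bak, P., K. Chen, J. Scheinkman, and M. Woodford. 1993. "Aggregate Fluctuations from Independent Sectoral Shocks: Self-Organized Criticality in a Model of Production and Inventory Dynamics." *Ricerche Economiche* 47.

Bimpikis, K., O. Candogan, and S. Ehsani. 2019. "Supply Disruptions and Optimal Network Structures." *Management Science* 65.

Bouchaud, J.-P. 2026. "Non-Equilibrium Economics: A Physicist's Point of View." arXiv:2607.09620.

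Brunnermeier, M. K., and Y. Sannikov. 2014. "A Macroeconomic Model with a Financial Sector." *American Economic Review* 104.

Capponi, A., C. Du, and J. E. Stiglitz. 2024. "Are Supply Networks Efficiently Resilient?" Finance and Economics Discussion Series 2024-031.

Castro-Vincenzi, J., A. Gracio, G. Khanna, and N. Pandalai-Nayar. 2026. "Supply Chain Risk, Trade and Economic Fragility." NBER Working Paper 35496.

Dasaratha, K. 2023. "Innovation and Strategic Network Formation." *Review of Economic Studies* 90.

Elliott, M., B. Golub, and M. V. Leduc. 2022. "Supply Network Formation and Fragility." *American Economic Review* 112.

Gabaix, X. 2011. "The Granular Origins of Aggregate Fluctuations." *Econometrica* 79.

Grossman, G. M., E. Helpman, and A. Sabal. 2024. "Optimal Resilience in Multitier Supply Chains." *Quarterly Journal of Economics* 139.

Keeley, M. C. 1990. "Deposit Insurance, Risk, and Market Power in Banking." *American Economic Review* 80.

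Klein, B., and K. B. Leffler. 1981. "The Role of Market Forces in Assuring Contractual Performance." *Journal of Political Economy* 89.

Kremer, M. 1993. "The O-Ring Theory of Economic Development." *Quarterly Journal of Economics* 108.

Levine, D. K. 2012. "Production Chains." *Review of Economic Dynamics* 15.

Makur, A., E. Mossel, and Y. Polyanskiy. 2020. "Broadcasting on Random Directed Acyclic Graphs." *IEEE Transactions on Information Theory* 66.

Martin, D., J. Moran, D. Panja, and J.-P. Bouchaud. 2026. "Resilient-to-Fragile Transition and Excess Volatility in Supply Chain Networks." INET Oxford Working Paper 2026-05.

Moran, J., and J.-P. Bouchaud. 2019. "May's Instability in Large Economies." *Physical Review E* 100.

Russo, L. 1981. "On the Critical Percolation Probabilities." *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 56.
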